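# Hierarchical Functional Sampler: An Exponential Gap Between Reference Dynamics for Transition Path Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Function-space diffusion samplers generate a whole transition path at once, and their inference cost is the number of evaluations of a learned control. We show that the choice of reference dynamics changes this cost exponentially. With a reference that injects noise level by level in the Faber–Schauder basis, paths of length $L$ in $\mathbb R^d$ can be sampled with $d^4\,\mathrm{polylog}(dGL/\varepsilon)$ evaluations, where $G$ bounds the root-mean-square force. The guarantee is in total variation on continuous paths. It needs no convexity or mixing assumption, and it allows an arbitrary learned control with small mean-square error. In contrast, the sine-basis references in current use, including that of the Functional Adjoint Sampler (Park et al., 2025), force every solver to make $L^{c}$ evaluations in the worst case. This holds for a single particle in $\mathbb R^4$, a smooth bounded potential, and control error $L^{-c}$. The upper bound rests on a denoising step that queries the control only at re-noised copies of the current state. The lower bound embeds polar codes in a potential.

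## 1 Introduction

Transition path sampling (TPS) asks for trajectories that connect two prescribed states of a stochastic system. Learned methods that steer the physical dynamics (Holdijk et al., 2023; Seong et al., 2025) call a network once per physical time step, so longer paths take more calls.

The Functional Adjoint Sampler (FAS) of Park et al. (2025) extends Adjoint Sampling (Havens et al., 2025) to function spaces. It treats the trajectory as one point of a Hilbert space, and each call updates all of it. Its reference dynamics is an Ornstein–Uhlenbeck process that is diagonal in the Dirichlet sine basis.

This raises two questions. Can a function-space sampler produce a long path in far fewer calls than the path has time steps? Does the reference dynamics matter, given that every choice is exact in continuous time?

Existing theory does not settle either one. The best general step counts for diffusion samplers depend polynomially on a dimension, a radius, a Fisher information or a mutual information (Conforti et al., 2025; Chen et al., 2026; Gatmiry et al., 2026; Aghapour and Bayraktar, 2026; Wainwright, 2026). For path measures these quantities typically grow polynomially with $L$. The lower bound of Xun and Price (2026) concerns general high-dimensional distributions, whereas a path measure is a Markov process in a fixed dimension.

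We answer both questions in the affirmative.

- We give a hierarchical reference for which polylogarithmically many evaluations suffice. The count does not depend on the output mesh, and it is polylogarithmic in the path length, the force and the accuracy (Theorem 3.2).
- We construct a high-accuracy denoising step whose queries have exactly the law of the optimal process when its input does. Many independent blocks can then share each network call, even if the network's errors couple them (Proposition 3.3).
- We prove that spectral references need polynomially many evaluations in the same model, for every adaptive solver (Theorem 3.4).

**Notation.** We write $|\cdot|$ for the Euclidean norm of a single vector, and $\|\cdot\|$ for the Euclidean norm of a collection of vectors. The pairing $\langle\cdot,\cdot\rangle$ is extended bilinearly to $\mathbb C^d$. Total variation, Shannon entropy and mutual information are $\mathrm{TV}$, $\mathrm{Ent}$ and $I$. Positive constants $c,C$ may change from line to line.

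## 2 Preliminaries

**Transition path measure.** Let $\nu$ be the Brownian bridge on $[0,L]$ between two points of $\mathbb R^d$. The target is

$$
\mathrm d\pi(x)\propto e^{-U(x)}\,\mathrm d\nu(x),\qquad U(x)=\int_0^L V(x(u))\,\mathrm du. \tag{1}
$$

This is the continuum form of the Feynman–Kac target of Park et al. (2025), with temperature and friction scaled into $V$. The choice $V=\frac12|\nabla\Phi|^2-\frac12\Delta\Phi$ gives the bridge of overdamped Langevin dynamics in a potential $\Phi$. We assume that $V$ is $C^1$ and bounded below, and that

$$
\frac1L\,\mathbb E_\pi\int_0^L|\nabla V(x(u))|^2\,\mathrm du\le G^2 \tag{2}
$$

for a known $G$. Basis expansions always refer to the path minus the straight line between its endpoints.

**Optimal control.** A reference is a linear diffusion started at zero. A control $\alpha$ acts on it through

$$
\mathrm dX_t=\mathcal AX_t\,\mathrm dt+\Sigma_t\big(\alpha(X_t,t)\,\mathrm dt+\mathrm dW_t\big),\qquad 0\le t<T,
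$$

and the resulting law is $\mathbb P^\alpha$. Let $\mathbb P^\star$ be obtained by drawing $X_T\sim\pi$ and filling in the reference bridge. This law is Markov, and its control $\alpha^\star$ is the optimal control that FAS aims to learn.

**Inference model.** A solver knows the reference, the endpoints, $L$ and $G$. It accesses the target only by evaluating a fixed measurable control $\alpha$ at pairs $(X,t)$, which it may choose adaptively and at random. The error of the control is

$$
\mathcal E(\alpha)=\mathbb E^\star\min\Big\{1,\int_0^T\|\alpha-\alpha^\star\|^2(X_t,t)\,\mathrm dt\Big\}. \tag{3}
$$

**Lemma 2.1 (Control Error).** *If $\mathbb P^\alpha$ and $\mathbb P^\star$ are equivalent, with the Girsanov density, then $\mathcal E(\alpha)\le 2D_{\rm KL}(\mathbb P^\star\|\mathbb P^\alpha)$ and $\mathcal E(\alpha)\le 9D_{\rm KL}(\mathbb P^\alpha\|\mathbb P^\star)$.*

The first divergence is the excess matching loss on target samples. The second is the excess cost in the stochastic optimal control problem.

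**Spectral references.** Let $\Delta$ be the Dirichlet Laplacian on $[0,L]$, acting on each coordinate. A *spectral reference of type $(p,K)$* has

$$
\mathcal A=\kappa^2\Delta,\qquad \Sigma_t=\sigma_t(-\Delta)^{-p/2},\qquad 2\kappa^2\le K\inf_t\sigma_t^2 . \tag{4}
$$

Here $p\ge0$ and $\kappa\ge0$. The finite horizon $T$ and the continuous positive schedule $\sigma_t$ are otherwise arbitrary, and $\kappa,T,\sigma_t$ may depend on $L$. The family contains:

- isotropic noise, with $\kappa=0$ and $p=0$;
- Brownian-bridge noise, with $\kappa=0$ and $p=1$;
- the stochastic heat equation, with $\kappa>0$ and $p=0$;
- the reference of FAS, with $\kappa>0$ and $p>\frac12$.

As in FAS, a spectral reference is run on the first $N_{\rm G}$ sine modes. Its target is the marginal of $\pi$ on those modes, so $\alpha^\star$ exists for every $p$.

## 3 Hierarchical Functional Sampler

This section gives the constructions and the statements. All proofs are in Appendix A.

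### 3.1 Hierarchical Reference Dynamics

Split $[0,L]$ into $2^j$ equal intervals. Let $\Lambda_{j,i}$ be the tent function on the $i$-th interval, with height $\frac12(L2^{-j})^{1/2}$. We call $(j,i)$ a *node* of level $j$. Under $\nu$, the coefficients of $\sum_{j\ge0}\sum_i Z_{j,i}\Lambda_{j,i}$ are independent standard Gaussian vectors. The *hierarchical reference* activates one level at a time:

$$
\mathrm dX_t=\sum_{i=1}^{2^j}\Lambda_{j,i}\big(\alpha_i(X_t,t)\,\mathrm dt+\mathrm dW^i_t\big),\qquad t\in[j,j+1). \tag{5}
$$

Like the sine basis, it keeps both endpoints fixed. We take $T=\infty$ for convenience. A time change makes the horizon finite without changing (3).

Fix a time $t=j+\tau$. Let $\mathcal C$ be the coefficients of the levels below $j$, let $Z=(Z_{j,i})_i$, and let $X^{(j)}_t$ be the current level-$j$ coefficients. Set

$$
s=\frac{\tau}{1-\tau},\qquad Y_s=\frac{X^{(j)}_t}{1-\tau},\qquad m_s=\mathbb E^\star[Z\mid\mathcal C,Y_s].
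$$

**Lemma 3.1 (Structure of the Optimal Control).** *Under $\mathbb P^\star$, we have $Y_s=sZ+B_s$, where $B$ is a Brownian motion independent of $(\mathcal C,Z)$. Given $(\mathcal C,Y_s)$, the vectors $Z_{j,i}$ are independent. Moreover,*

$$
\alpha^\star_t=\frac{m_s-X^{(j)}_t}{1-\tau}
=-\Big(\mathbb E^\star\Big[\int_0^L\Lambda_{j,i}(u)\nabla V(x(u))\,\mathrm du\,\Big|\,X_t\Big]\Big)_i , \tag{6}
$$

*where $x$ is the terminal path, and $\mathbb E^\star\|\alpha^\star_t\|^2\le G^2L^34^{-j}$.*

The last expression in (6) is the adjoint matching target for this reference. A learned control defines a denoiser $\hat m_s$ through the first equality in (6), and

$$
\int_j^{j+1}\|\alpha-\alpha^\star\|^2\,\mathrm dt=\int_0^\infty\|\hat m_s-m_s\|^2\,\mathrm ds. \tag{7}
$$

**Theorem 3.2 (Polylogarithmic Inference).** *There are universal constants $C_1,C_2$ with the following property. For $\varepsilon\in(0,1)$, put*

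$$
k=\Big\lceil C_1\log\frac{2d(1+GL^{3/2})}{\varepsilon}\Big\rceil,\qquad N=C_2\,k^7(d+k)^4 .
$$

*For every target satisfying (2) and every control $\alpha$ for the reference (5), Algorithm 2 evaluates $\alpha$ at most $N$ times. The law $\hat\pi$ of its output on continuous paths satisfies*

$$
\mathrm{TV}(\hat\pi,\pi)\le\varepsilon+N\sqrt{\mathcal E(\alpha)} .
$$

Since the bound holds on continuous paths, it holds on all meshes at once. Refining the output costs no further evaluations.

### 3.2 Denoising by Re-Noising

Lemma 3.1 suggests running a high-accuracy $d$-dimensional sampler at all nodes in parallel. The difficulty is that the proposals of such a sampler are slightly atypical at each node. Over $2^j$ nodes they form a state that $\mathbb P^\star$ almost never visits, and (3) says nothing about $\alpha$ there.

We therefore query only noisier copies of the current state $Y=Y_s$. For $|a|<1$ and standard Gaussian $z$, the state

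$$
Y^a=(1-a^2)Y+a\sqrt{s(1-a^2)}\,z \tag{8}
$$

has exactly the law of $Y_{s(1-a^2)}$, jointly with $(\mathcal C,Z)$.

Consider one node, and let $\rho$ be the conditional law of $\xi=\sqrt s\,(Z-Y/s)$ given $(\mathcal C,Y)$. By Bayes' rule,

$$
g(a,z):=\sqrt s\,\Big(m_{s(1-a^2)}(Y^a)-\frac Ys\Big)
=\frac{\int\xi\, e^{a\sqrt{1-a^2}\langle z,\xi\rangle+a^2|\xi|^2/2}\,\mathrm d\rho}{\int e^{a\sqrt{1-a^2}\langle z,\xi\rangle+a^2|\xi|^2/2}\,\mathrm d\rho}. \tag{9}
$$

The exact denoising step is

$$
Y_{(1+h)s}=(1+h)Y+\sqrt{sh}\,\big(\sqrt h\,\xi+\zeta\big),\qquad \xi\sim\rho,\quad\zeta\sim\mathcal N(0,I_d). \tag{10}
$$

The Taylor coefficients of (9) in $a$ determine the cumulants of $\rho$. We estimate these and use them to sample (10) by rejection. Set

$$
r=4(\sqrt d+\sqrt{2k}),\qquad h=(100kr^4)^{-2},\qquad \bar a=\frac1{32r^2},\qquad a_l=\bar a\cos\frac{(2l+1)\pi}{2k+2}\quad(0\le l\le k).
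$$

Define Hermite polynomials by $e^{w\langle v,z\rangle-w^2\langle v,v\rangle/2}=\sum_n w^n\mathrm{He}_n(z;v)/n!$.

> **Algorithm 1: One step from $s$ to $(1+h)s$.** All nodes run simultaneously, with independent randomness. Perform $k$ trials of steps 1–3.
>
> 1. Draw $\zeta,\zeta'\sim\mathcal N(0,I_d)$. Put $v=\sqrt h(\zeta+\mathrm i\zeta')$ if $|\zeta|,|\zeta'|\le r$, and $v=0$ otherwise.
> 2. For $e=1,\dots,k$:
>    - Draw $z\sim\mathcal N(0,I_d)$.
>    - For each $l$, evaluate the control at $Y^{a_l}$. Form the left side of (9) with $\hat m$ in place of $m$, and project it onto the ball of radius $r$. Call the result $\hat g_l$.
>    - Let $\sum_{n\le k}\hat c_na^n$ interpolate the points $(a_l,\hat g_l)$. Put
>    $$\varphi_e=\mathbf 1_{|z|\le r}\sum_{n=0}^k\frac{\langle v,\hat c_n\rangle\,\mathrm{He}_n(z;v)}{(n+1)!}.$$
> 3. Accept $\zeta$ with probability $\frac12\,\mathrm{Re}\sum_{e=0}^k\varphi_1\cdots\varphi_e/e!$.
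>
> **Output:** $(1+h)Y+\sqrt{sh}\,\zeta$ for the first accepted $\zeta$, with $\zeta=0$ if none is accepted.

> **Algorithm 2: Hierarchical Functional Sampler.** Put $J=\lceil\log_2(4(1+GL^{3/2})/\varepsilon)\rceil$ and draw $\omega$ uniformly from $[0,1]$. For $j=0,\dots,J-1$:
>
> 1. Run level $j$ without control until $s=e^{-k}(1+h)^\omega$.
> 2. Apply Algorithm 1 a total of $\lceil 2k/\log(1+h)\rceil$ times.
> 3. Finish the level without control.
>
> **Output:** the resulting grid values, joined by independent Brownian bridges.

**Proposition 3.3 (One Step).** *Let the input $(\mathcal C,Y_s)$ at level $j$ have its $\mathbb P^\star$ law. Let $\mathsf K$ be the exact transition kernel and $\hat{\mathsf K}$ the kernel of Algorithm 1. With $s_l=s(1-a_l^2)$,*

$$
\mathbb E^\star\,\mathrm{TV}(\mathsf K,\hat{\mathsf K})\le C2^jk^3e^{-k/4}+k^2\sum_{l=0}^k\mathbb E^\star\min\big\{1,\;Cr\sqrt{hs_l}\,\|\hat m_{s_l}-m_{s_l}\|\big\}.
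$$

### 3.3 Spectral References Need Polynomially Many Evaluations

**Theorem 3.4 (Lower Bound).** *There is a universal $c>0$ with the following property. Fix $p\ge0$ and $K>0$, and let $L$ be sufficiently large. Take any spectral reference of type $(p,K)$ with $N_{\rm G}\ge L$ modes, and any solver making at most $L^c$ evaluations. Then there are endpoints in $\mathbb R^4$, a potential $V\in C^\infty(\mathbb R^4)$ and a control $\alpha$ such that*

$$
|V|,\ |\nabla V|,\ |\nabla^2V|\le1,\qquad \mathcal E(\alpha)\le L^{-c},
$$

*and the output law is at total variation distance at least $1-L^{-c}$ from the target.*

For the same potentials and the same control error, Theorem 3.2 with $\varepsilon=1/L$ gives total variation tending to zero with $O(\log^{11}L)$ evaluations. This is the exponential gap.

The hard path passes through $m$ stretches, and a secret bit selects the route in each. We arrange for these bits to become readable in disjoint windows of denoising time. Outside its own window a bit can be ignored by an accurate control, so the solver must visit every window.

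The windows must be narrow, although the path can carry only $O(\log m)$ bits of memory. The following codes achieve both. A *tree code* of depth $\ell$ labels a complete binary tree, starting from a bit at the root. Each level uses one of two rules:

- **Copy:** both children receive the label of the parent.
- **Split:** the children receive uniform labels whose sum modulo 2 is the label of the parent.

Observing the code at signal-to-noise ratio (SNR) $s$ means seeing $\sqrt s\,(-1)^{\rm label}+\mathcal N(0,1)$ at every leaf, with independent noises.

**Lemma 3.5 (Sharp Thresholds).** *For large $m$ there is a depth $\ell=O(\log m)$ with the following property. For every $s\in[1,2]$, some tree code of depth $\ell$ with a uniform root satisfies*

$$
I(\text{root};\text{observation})\le2m^{-5}\ \text{ at SNR } s,\qquad
\mathrm{Ent}(\text{root}\mid\text{observation})\le m^{-5}\ \text{ at SNR } s+\tfrac1{3m}.
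$$

We realize $m$ such codes with four coordinates. One is a clock, two hold the memory of the encoder, and one displays the leaf labels.

**Proposition 3.6 (Bits Revealed One at a Time).** *There is a universal $C$ with the following property. For $m\ge m_0(p,K)$ and $L\ge m^C$, there are common endpoints and potentials $V_b$, $b\in\{0,1\}^m$, satisfying the bounds in Theorem 3.4. For every reference in that theorem there are times $0<t_0<\dots<t_m<T$ such that, when $b$ is uniform and $X\sim\mathbb P^\star_b$,*

$$
\mathrm{Ent}(b_{\le j}\mid X_{t_j})\le m^{-3},\qquad I(b_{>j};X_{t_j}\mid b_{\le j})\le m^{-3},\qquad 0\le j\le m. \tag{11}
$$

## 4 Related Works

**Multiscale path generation.** Building a path by bisection goes back to Lévy. It is used in path-integral Monte Carlo (Ceperley, 1995) and in samplers for diffusion bridges (Bierkens et al., 2021). Coarse-to-fine diffusion models appear in Guth et al. (2022) and Harvey et al. (2022), and Pidstrigach et al. (2024) study the choice of noise covariance in function space. The conditional independence in Lemma 3.1 is classical. Theorem 3.2 shows that it can be exploited with an arbitrary approximate control.

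**Complexity of diffusion sampling.** Chen et al. (2026) obtain polylogarithmic dependence on the accuracy by rejection sampling with unbiased estimates built from the score. Such estimates also underlie the exact simulation of diffusions (Beskos et al., 2006). Algorithm 1 uses the same principle, but builds its estimates from re-noised states instead of proposals. Xun and Price (2026) prove that general $n$-dimensional targets need $\tilde\Omega(\sqrt n)$ queries to an approximate score, and they identify informative noise levels as the bottleneck. Our inference model follows theirs. Theorem 3.4 shows that the bottleneck persists for Markov paths in a fixed dimension, and Theorem 3.2 shows that a different reference removes it.

**Critical windows and coding.** Features of a sample can be decided in short windows of denoising time (Li and Chen, 2024), and scores are blind to the weights of separated components (Wenliang and Kanagawa, 2020). Our tree codes are the bit channels of polar codes (Arıkan, 2009). Lemma 3.5 is a consequence of known facts: the speed of polarization (Hassani et al., 2014; Guruswami and Xia, 2015) and the wiretap argument of Mahdavifar and Vardy (2011). We include a short proof.

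## 5 Conclusion

Function-space diffusion can generate transition paths with polylogarithmically many network calls, and the reference dynamics decides whether it does so in the worst case.

Our results concern inference only and do not show that an accurate control can be trained efficiently. The lower bound applies to solvers that do not consult $V$ at inference. Its potentials are engineered and its exponent is small. The powers of $d$ and $k$ in Theorem 3.2 are not optimized, and we have not tested the sampler numerically. We do not know whether the lower bound extends from the family (4) to every schedule that is diagonal in the sine basis.

## A Proofs and Derivations

### A.1 Proof of Lemma 2.1

Let $\mathcal I=\int\|\alpha-\alpha^\star\|^2\mathrm dt$. Write $\mathrm d\mathbb P^\alpha/\mathrm d\mathbb P^\star=e^{\mathcal M-\mathcal I/2}$, where $\mathcal M$ is a stochastic integral with quadratic variation $\mathcal I$. The first claim follows from $D_{\rm KL}(\mathbb P^\star\|\mathbb P^\alpha)=\frac12\mathbb E^\star\mathcal I$.

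For the second, use Jensen's inequality, Hölder's inequality and the supermartingale property of stochastic exponentials:

$$
e^{-\frac12D_{\rm KL}(\mathbb P^\alpha\|\mathbb P^\star)}\le\mathbb E^\star e^{\mathcal M/2-\mathcal I/4}
=\mathbb E^\star\Big[\big(e^{3\mathcal M/4-9\mathcal I/32}\big)^{2/3}e^{-\mathcal I/16}\Big]\le\big(\mathbb E^\star e^{-3\mathcal I/16}\big)^{1/3}.
$$

The claim follows because $1-e^{-3\mathcal I/16}\ge\frac16\min\{1,\mathcal I\}$. ∎

### A.2 Proof of Lemma 3.1

Given the terminal path, $X^{(j)}_{j+\tau}$ is $\tau Z$ plus a standard Brownian bridge. Dividing by $1-\tau$ gives $Y_s=sZ+B_s$.

The coefficients $\mathcal C$ fix the path at the ends of the $2^j$ intervals. The energy is a sum over these intervals, and each remaining coefficient affects only one of them. Hence the $Z_{j,i}$ are independent given $\mathcal C$. They remain independent after each is observed with independent noise.

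By Doob's transform, $\alpha^\star_t$ is the gradient of $\log\mathbb E[e^{-U}\mid X_t]$ in the level-$j$ coefficients, with the expectation under the uncontrolled reference. Differentiating the Gaussian kernel gives the first formula in (6). Integrating by parts gives the second. This is justified because $e^{-U}$ is bounded and $C^1$ in these coefficients, with integrable gradient by (2).

Finally, $\int\Lambda_{j,i}^2=(L2^{-j})^2/12$, and the tents of one level have disjoint interiors. Jensen's inequality, Cauchy–Schwarz and (2) give the stated bound. ∎

### A.3 Proof of Proposition 3.3

**Step 1: Stability of the estimator.** We always have $|v|\le r\sqrt{2h}\le1/(64kr^3)$. Put $w=2k/\bar a=64kr^2$. Cauchy's estimate on the circle of radius $w$ gives

$$
|\mathrm{He}_n(z;v)|/n!\le w^{-n}e^{|z|/r+1/2}. \tag{12}
$$

In terms of Chebyshev polynomials, the Lagrange polynomial of the point $a_l$ is

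$$
\frac1{k+1}\Big(1+2\sum_{n=1}^kT_n(a_l/\bar a)\,T_n(a/\bar a)\Big).
$$

Since $|T_n(x)|\le e^{n|x|}$ on $\mathbb C$, its modulus is at most $2e$ for $|a|\le\bar a/k$. Its $n$-th coefficient therefore has modulus at most $2e(w/2)^n$. Together with (12), this shows that each estimate $\varphi_e$ is a linear function of $(\hat g_l)_l$ satisfying

$$
|\varphi_e|\le50|v|\sum_l|\hat g_l| . \tag{13}
$$

As $|\hat g_l|\le r$, we get $|\varphi_e|\le\frac14$. Every acceptance probability thus lies in $[0.35,0.65]$.

**Step 2: Truncation.** Let $\rho^r$ be $\rho$ conditioned on $|\xi|\le r$, or $\delta_0$ if that event is null. Let $g^r$ be the right side of (9) with $\rho^r$ in place of $\rho$. Unconditionally, $\xi$ is standard Gaussian. Since $\mathbb P(|\mathcal N(0,I_d)|>r/4)\le e^{-k}$, we have $\mathbb E\,\mathrm{TV}(\rho,\rho^r)\le e^{-k}$.

Fix $a=a_l$. Draw $Z'$ from the posterior given $(\mathcal C,Y^a)$, and put

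$$
\xi'=\sqrt s\,(Z'-Y/s)=\sqrt s\,(Z'-Y^a/s_l)+\sqrt s\,(Y^a/s_l-Y/s).
$$

Each summand is a centered Gaussian with covariance at most $2I_d$. Given $(\mathcal C,Y,z)$, the mean of $\xi'$ is $g$, and its mean conditioned on $|\xi'|\le r$ is $g^r$. Therefore

$$
\mathbb E|g-g^r|^2\le\mathbb E\big[(|\xi'|+r)^2;\,|\xi'|>r\big]\le Cr^2e^{-k/2}. \tag{14}
$$

**Step 3: The ideal algorithm.** Suppose that $\hat g_l$ is replaced by $g^r(a_l,z)$. Fix the input, one node and $v$.

Put $\bar z=\max\{r,|z|\}$. For complex $a$ with $|a|\le1/(8r\bar z)$, the exponent in (9) has modulus at most $\frac14$ on the support of $\rho^r$. So $g^r(\cdot,z)$ is analytic and bounded by $2r$ there, and its Taylor coefficients satisfy

$$
|c_n(z)|\le2r(8r\bar z)^n. \tag{15}
$$

Let $\varphi(v)=\log\int e^{\langle v,\xi\rangle}\mathrm d\rho^r$. The function $g^r$ is a power series in $a\sqrt{1-a^2}\,z$ and $a^2$. Hence $c_n(z)$ is a polynomial of degree at most $n$, whose part of degree $n$ is $\nabla^{n+1}\varphi(0)[z^{\otimes n},\cdot]/n!$. Gaussian integration by parts gives

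$$
\mathbb E_z\big[\langle v,c_n(z)\rangle\,\mathrm{He}_n(z;v)\big]=\nabla^{n+1}\varphi(0)[v^{\otimes(n+1)}].
$$

Consequently, the mean of

$$
\varphi^*(z)=\sum_{n=0}^k\frac{\langle v,c_n(z)\rangle\,\mathrm{He}_n(z;v)}{(n+1)!}
$$

is the Taylor polynomial of $\varphi(v)$ of degree $k+1$. Three errors separate $\mathbb E\varphi_e$ from $\varphi(v)$.

- The function $\lambda\mapsto\varphi(\lambda v)$ is analytic and bounded by 1 for $|\lambda|\le4$. Its Taylor remainder at $\lambda=1$ is at most $4^{-k}$.
- If $|z|\le r$, then (15) bounds the Taylor remainder of $g^r$ at each $a_l$ by $r4^{-k}$. So $|\varphi_e-\varphi^*|\le4^{-k}$ by (13).
- If $|z|>r$, then $\varphi_e=0$. By (12), (15) and $(|z|/(8kr))^n\le e^{|z|/r}$ for $n\le k$, we have $|\varphi^*|\le e^{2|z|/r}$. This contributes at most $Ce^{-k/2}$ to the mean.

Thus $\mathbb E\varphi_e=\varphi(v)+O(e^{-k/2})$. The $\varphi_e$ are independent given $v$, so the acceptance probability given $(\zeta,\zeta')$ is $\frac12\mathrm{Re}\,e^{\varphi(v)}+O(e^{-k/2})$. Now

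$$
\mathbb E_{\zeta'}\int e^{\sqrt h\langle\zeta+\mathrm i\zeta',\xi\rangle}\mathrm d\rho^r=\int e^{\sqrt h\langle\zeta,\xi\rangle-h|\xi|^2/2}\,\mathrm d\rho^r .
$$

The right side is the density, relative to the standard Gaussian, of $\sqrt h\,\xi+\mathcal N(0,I_d)$ with $\xi\sim\rho^r$. The integrand on the left has modulus at most $e^{|\zeta|/r}$. Hence setting $v=0$ when $\max\{|\zeta|,|\zeta'|\}>r$ costs $O(e^{-k/2})$ in $L^1$.

All $k$ trials fail with probability at most $0.65^k$. By (10) and Step 2, the expected total variation error at one node is at most $Ce^{-k/3}$. Both $\mathsf K$ and the ideal kernel are products over the nodes, so their expected distance is at most $C2^je^{-k/3}$.

**Step 4: The learned control.** Condition on the input and on all Gaussian draws. This fixes every query. The ideal and actual algorithms then toss independent coins and apply the same function to the outcomes.

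Let $\mathbf p$ and $\hat{\mathbf p}$ be their vectors of acceptance probabilities, over all nodes and trials. The entries lie in $[0.35,0.65]$. Additivity of relative entropy and Pinsker's inequality bound the distance between the outputs by $\min\{1,C\|\mathbf p-\hat{\mathbf p}\|\}$. By (13), and because projection onto the ball is a contraction that fixes $g^r$,

$$
\|\mathbf p-\hat{\mathbf p}\|\le Cr\sqrt h\sum_{\text{queries}}\Big(\sqrt s\,\|\hat m_{s_l}-m_{s_l}\|+\|g-g^r\|\Big).
$$

There are $k^2$ queries at each $a_l$, and $s\le2s_l$. By (8), each query has exactly the $\mathbb P^\star$ law at SNR $s_l$. Taking expectations and using (14) completes the proof. ∎

### A.4 Proof of Theorem 3.2

There are $J\le k$ levels, $O(k/h)$ steps per level and $k^2(k+1)$ evaluations per step. The total is at most $N_0=Ck^7(d+k)^4$.

Fix $\omega$. The distance between two Markov chains is at most the sum of the distances between their kernels, averaged under the first chain. We take the first chain to be $\mathbb P^\star$, observed at the times used by Algorithm 2.

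By Girsanov's theorem and Pinsker's inequality, an uncontrolled interval contributes at most $\frac12(\int\mathbb E^\star\|\alpha^\star_t\|^2\mathrm dt)^{1/2}$. The two uncontrolled intervals of each level have length at most $2e^{-k}$. The final Brownian bridges amount to leaving $[J,\infty)$ uncontrolled. By Lemma 3.1, these contributions sum to at most

$$
GL^{3/2}\big(Ce^{-k/2}+2^{-J}\big).
$$

The first term of Proposition 3.3 contributes at most $CN_02^Je^{-k/4}$ in total. For large $C_1$, these two quantities add up to at most $\varepsilon$.

The remaining terms depend only on one-time marginals, so we may evaluate them along a single trajectory of $\mathbb P^\star$. Let $\mathcal I=\int\|\alpha-\alpha^\star\|^2\mathrm dt$ along that trajectory. Let $s_q$ be the SNR of query $q$, and let $\delta_q$ be the norm of the denoiser error at that level and SNR.

As $\omega$ ranges over $[0,1]$, the values $\log s_q$ for corresponding queries of successive steps sweep disjoint intervals of length $\log(1+h)\ge h/2$. By (7),

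$$
\mathbb E_\omega\sum_qhs_q\delta_q^2\le Ck^3\mathcal I .
$$

Cauchy–Schwarz and $k^3r^2\le CN_0$ now give

$$
\mathbb E_\omega\sum_q\min\{1,Cr\sqrt{hs_q}\,\delta_q\}\le\min\big\{N_0,\,Cr\sqrt{N_0k^3\mathcal I}\big\}\le CN_0\sqrt{\min\{1,\mathcal I\}} .
$$

The $\mathbb P^\star$ expectation of the right side is at most $CN_0\sqrt{\mathcal E(\alpha)}$. ∎

### A.5 Proof of Lemma 3.5

Consider a channel with a uniform input bit, and let $\mu$ be the posterior mean of $(-1)^{\rm bit}$. Its Bhattacharyya parameter is $\beta=\mathbb E\sqrt{1-\mu^2}$. The binary entropy of $x$, in bits, lies between $4x(1-x)$ and $2\sqrt{x(1-x)}$. Hence the conditional entropy of the input,ing bits, lies in $[\beta^2,\beta]$.

Adding a copy level or a split level above the root produces channels with parameters $\beta_+$ and $\beta_-$. All these channels are symmetric. The chain rule therefore shows that the two new mutual informations average to the old one (Arıkan, 2009).

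Copying gives $\beta_+=\beta^2$. Splitting multiplies two independent posterior means, so

$$
\beta_-=\mathbb E\sqrt{x_1^2+x_2^2-x_1^2x_2^2},
$$

where $x_1,x_2\in[0,1]$ are independent with mean $\beta$. The integrand is convex in each variable. Jensen's inequality and the chord bound give

$$
\beta\sqrt{2-\beta^2}\le\beta_-\le2\beta-\beta^2 .
$$

In particular $1-\beta_-\le(1-\beta^2)^2/(1+\beta)$. For $f(\beta)=\sqrt{\beta(1-\beta)}$, it follows that

$$
f(\beta_+)+f(\beta_-)\le\Big(\sqrt{\beta(1+\beta)}+\sqrt{(2-\beta)(1-\beta^2)}\Big)f(\beta).
$$

The two radicands sum to $2-\beta^2(1-\beta)$, and they are unequal at $\beta=0$ and $\beta=1$. By compactness, the bracket is at most $2\varrho$ for some constant $\varrho<1$.

Choose the rules of the $\ell$ levels uniformly at random, with $\ell=O(\log m)$ such that $\varrho^\ell\le\eta:=m^{-5}$. At any fixed SNR, Markov's inequality gives $\mathbb P(\eta<\beta<1-\eta)\le\sqrt\eta$.

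Let $s'=s+1/(3m)$. The expected difference of the mutual informations at $s'$ and $s$ equals the difference for a single leaf. That difference is at least $c/m$, because the derivative of the mutual information in nats is half the minimum mean-square error (Guo et al., 2005).

Suppose no choice of rules had both $\beta(s)\ge1-\eta$ and $\beta(s')\le\eta$. Then the expected difference would be at most $2\sqrt\eta+2\eta$, which is impossible for large $m$. A choice with both properties satisfies the lemma. ∎

### A.6 Proof of Proposition 3.6

Multiplicative constants in this proof may depend on $p$ and $K$. The exponents of $m$ do not.

**Step 1: Codes as walks.** Put $s_j=1+j/m$. For $j=1,\dots,m$, take the code of Lemma 3.5 for $s=s_{j-1}+1/(3m)$, and give it the root $b_j$. List the $n=m2^\ell$ leaves of the $m$ trees from left to right.

The *state* $a_i$ of leaf $i$ consists of the labels on its path from the root. We regard it as an element of $\{0,\dots,S-1\}$, where $S=2^{\ell+1}$. Let $\mathcal T_i$ be the set of pairs $(a_i,a_{i+1})$ that occur in some valid labelling with roots $b$. Call $a=(a_i)_i$ a *walk* if $(a_i,a_{i+1})\in\mathcal T_i$ for all $i$.

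The leaves below any vertex are consecutive, so a walk assigns a single label to each vertex. Each internal vertex is visible, together with both its children, in one consecutive pair of states. Hence walks correspond bijectively to valid labellings, and the encoders produce a uniform walk.

Set

$$
M=nm^6,\qquad R=M^2,\qquad P=M^5,\qquad D=M^6,\qquad L_0=(2n+3)D\le M^7 .
$$

Then $S\le M\le m^{O(1)}$. We first work on the interval $[0,L_0]$.

**Step 2: A time-dependent potential.** We use memory coordinates $z\in\mathbb R^2$ and a display coordinate $y\in\mathbb R$, all pinned at zero at both ends. Write $z^{(i)}$ for the first memory coordinate if $i$ is odd, and for the second if $i$ is even. It will store $a_i$ during the *hold*

$$
J_i=[(2i-1)D,\,(2i+2)D).
$$

Consecutive holds overlap. Apart from its own holds, each memory coordinate has *gaps* of length $D$ or $3D$. There are $n+2$ gaps in total.

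Using the maximum norm on $\mathbb R^2$, define sets $\Omega_u\subset\mathbb R^2$ as follows.

- If $u\in J_i\cap J_{i+1}$, require $(z^{(i)},z^{(i+1)})$ to lie within $1/(8S)$ of $S^{-1}\mathcal T_i+\mathbb Z^2$.
- If $u$ lies in $J_i$ alone, require $z^{(i)}$ to lie within $1/(8S)$ of $S^{-1}\mathbb Z$.
- Otherwise, put $\Omega_u=\mathbb R^2$.

Let $\chi:\mathbb R\to[-1,1]$ be 1-periodic and $4S$-Lipschitz. Within $1/(4S)$ of $a/S$, let it equal $(-1)^{\text{leaf label of }a}$. Fix a nonzero even function $w\in C_c^\infty(-1,1)$ of mean zero, and define pulses $w_i(u)=w((u-2iD)/P)$. Put

$$
F(u,z)=R\sum_i\chi(z^{(i)})\,(w_i-w_i'')(u),
$$

$$
\mathsf W(u,z,y)=M^{28}\,\mathrm{dist}(z,\Omega_u)+\tfrac12y^2-yF(u,z).
$$

Let $\mathcal G$ be the event that $\mathrm{dist}(z(u),\Omega_u)\le1/(8S)$ for all $u$. Let $\pi_b^\circ$ be the Brownian bridge reweighted by $\mathbf 1_{\mathcal G}e^{-\int\mathsf W}$ and normalized.

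On $\mathcal G$, continuity forces $z^{(i)}$ to stay within $1/(4S)$ of a single point $c_i\in S^{-1}\mathbb Z$ during $J_i$. The residues $a_i=Sc_i\bmod S$ form a walk. With $\chi_i=\chi(c_i)$, we then have

$$
F=(1-\Delta)f_a,\qquad f_a=R\sum_i\chi_iw_i .
$$

Integrating out $y$ gives a factor proportional to $\exp(\frac12\langle f_a,(1-\Delta)f_a\rangle)$. It does not depend on $a$, because the pulses have disjoint supports. Under $\pi_b^\circ$,

$$
y\mid z\ \sim\ \mathcal N\big(f_a,(1-\Delta)^{-1}\big). \tag{16}
$$

For $c\in\mathbb R^n$, let $\psi_c$ be the $\mathbb R^2$-valued path whose coordinate $(i)$ equals $c_i$ on $J_i$. It vanishes at $0$ and $L_0$, and it is linear on the gaps.

**Step 3: An autonomous smooth potential.** We now approximate $\pi_b^\circ$ by a measure of the form (1).

The normalizing constant of $\pi_b^\circ$ is at least $e^{-CS^2L_0}\ge e^{-CM^9}$. To see this, restrict $z$ to the tube of radius $1/(8S)$ around $\psi_{a/S}$ for one walk $a$. Then use the Cameron–Martin formula and the Brownian small-ball bound. The integral over $y$ is at least $(L_0/\sinh L_0)^{1/2}$.

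Clip $y$ to $[-M^{10},M^{10}]$ inside $\mathsf W$, and drop the indicator of $\mathcal G$. Since $|F|\le CR$, both the old weight and the new one are at most

$$
\exp\Big(CM^{11}-M^{28}\int\mathrm{dist}(z(u),\Omega_u)\,\mathrm du\Big).
$$

They agree on $\mathcal G\cap\{\|y\|_\infty\le M^{10}\}$. Outside an event of Brownian-bridge probability $e^{-cM^{12}}$, we have $\|y\|_\infty\le M^{10}$, and $z$ moves by at most $1/(16S)$ in any time $M^{-14}$. If such a path is not in $\mathcal G$, then

$$
M^{28}\int\mathrm{dist}(z(u),\Omega_u)\,\mathrm du\ge M^{13}/16,
$$

because $\Omega_u$ is constant on intervals of length $D$. The change in total variation is therefore at most $e^{-cM^{12}}$.

On each of the $2n+3$ time intervals of length $D$, the clipped potential is bounded by $CM^{28}$ and is $CM^{28}$-Lipschitz. Extend it by zero in $u$, and mollify it in all variables at scale $M^{-37}$. Call the result $\tilde{\mathsf W}$. This changes the energy of every path by $O(M^{-2})$. The Lipschitz constant of $\tilde{\mathsf W}$ is $O(M^{65})$, and its $C^2$ norm is $O(M^{102})$.

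Add a clock coordinate $x_0$, pinned at $0$ and $M^{80}L_0$, and set

$$
V'_b(x_0,z,y)=\tilde{\mathsf W}(M^{-80}x_0,z,y).
$$

Write $x_0(u)=M^{80}u+\beta_0(u)$. Replacing $u$ by $M^{-80}x_0(u)$ changes the energy by at most $M^{-2}\|\beta_0\|_\infty/\sqrt{L_0}$. Before this replacement, $\beta_0$ is an independent Brownian bridge, so $\|\beta_0\|_\infty/\sqrt{L_0}$ has Gaussian tails. Thus the measure (1) for $V_b'$ is within $O(M^{-2})$ of the product of $\pi_b^\circ$ and a Brownian bridge.

For $L\ge M^{110}$, put $\Lambda=\sqrt{L/L_0}$ and $V_b(x)=\Lambda^{-2}V_b'(x/\Lambda)$. This potential has the required bounds. The Brownian scaling $x\mapsto\Lambda x(\cdot/\Lambda^2)$ maps the measure for $V'_b$ to the measure for $V_b$. The endpoints do not depend on $b$.

**Step 4: A small shift erases the memory.** Draw $\delta$ uniformly from $[0,1)^n$, independently of everything else. We claim that under $\pi_b^\circ$,

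$$
\mathrm{TV}\Big(\mathrm{Law}(a,\,z+\psi_\delta),\ \mathrm{Unif}(\text{walks})\otimes\mu_0\Big)=O(M^{-2}) \tag{17}
$$

for a law $\mu_0$ that does not depend on $b$.

On $\mathcal G$, write $z=\psi_c+z^\circ$. The Cameron–Martin formula gives the unnormalized density of $(c,z^\circ)$, relative to counting measure times the Brownian bridge:

$$
\Phi(z^\circ)\exp\Big(-\sum_{\rm gaps}\frac{[c][z^\circ]+\frac12[c]^2}{|{\rm gap}|}\Big).
$$

Here $[\cdot]$ is the increment of the relevant coordinate across a gap. The factor $\Phi$ consists of the distance penalty and the constraint that $|z^{\circ(i)}|\le1/(4S)$ on each $J_i$. It depends on neither $c$ nor $b$.

Fix a walk $a$. As $c$ ranges over $a/S+\mathbb Z^n$, the variable $\tilde c=c+\delta$ covers $\mathbb R^n$ exactly once. So $(\tilde c,z^\circ)$ has the displayed density relative to Lebesgue measure times the Brownian bridge. Since $|[z^\circ]|\le1$ and $|[c]-[\tilde c]|\le1$, this density differs from

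$$
\Phi(z^\circ)\exp\Big(-\sum_{\rm gaps}\frac{[\tilde c]^2}{2|{\rm gap}|}\Big) \tag{18}
$$

by a factor in $[e^{-E},e^E]$, where $E=\frac2D\sum_{\rm gaps}(1+|[\tilde c]|)$.

Under the normalization of (18), each $[\tilde c]$ is a centered Gaussian of variance at most $3D$. Hölder's inequality gives $\mathbb E(e^E-1)\le Cn/\sqrt D=O(M^{-2})$. The measure (18) does not depend on $a$, and $z+\psi_\delta=\psi_{\tilde c}+z^\circ$. This proves (17).

Let $\tilde\psi_\delta$ agree with $\psi_\delta$ on the holds and at the endpoints. On each gap, let it interpolate by a rescaled smooth step that is constant near both ends. Given its values on its holds, each memory coordinate is a Brownian bridge on each gap. The difference $\tilde\psi_\delta-\psi_\delta$ is supported on the gaps and has Cameron–Martin norm $O(\sqrt{n/D})$. So (17) also holds with $\tilde\psi_\delta$ in place of $\psi_\delta$.

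**Step 5: The observation channel.** Consider a sine mode with eigenvalue $\lambda$ of $-\Delta$, and put

$$
v_t(\lambda)=\int_t^T\sigma_{t'}^2\,e^{-2\kappa^2\lambda(T-t')}\,\mathrm dt'.
$$

Under the reference (4), the terminal coefficient has variance $\lambda^{-p}v_0(\lambda)$. Its conditional variance given $X_t$ is $\lambda^{-p}v_t(\lambda)$. Observing the bridge at time $t$ is thus equivalent to observing the terminal coefficient in Gaussian noise with SNR

$$
\gamma_t(\lambda)=\lambda^p\big(v_t(\lambda)^{-1}-v_0(\lambda)^{-1}\big).
$$

The noises are independent across modes and coordinates. Moreover,

$$
0\le\frac1{v_t(\lambda)}-\frac1{v_t(0)}\le\frac{1-e^{-2\kappa^2\lambda(T-t)}}{v_t(\lambda)}\le K\lambda .
$$

Hence $|\gamma_t(\lambda)-\theta_t\lambda^p|\le K\lambda^{p+1}$, where $\theta_t=v_t(0)^{-1}-v_0(0)^{-1}$ increases continuously from $0$ to $\infty$.

Scaling back to $[0,L_0]$ replaces $\gamma_t(\lambda)$ by $\Lambda^4\gamma_t(\Lambda^{-4}\lambda)$. This multiplies $\theta_t$ by a constant and replaces $K$ by $K\Lambda^{-4p}\le K$. We keep the same symbols. Since $N_{\rm G}\ge L\ge L_0$, the Galerkin truncation sets $\gamma_t=0$ only on modes with $\lambda\ge1$. So on all modes,

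$$
\theta_t\lambda^p-(K+\theta_t)\lambda^{p+1}\le\gamma_t(\lambda)\le\theta_t\lambda^p+K\lambda^{p+1}. \tag{19}
$$

Let $\vartheta$ be the inverse Fourier transform of $|\omega|^{2p}\hat w(\omega)^2$, so that $\vartheta(0)>0$. Since $\hat w(\omega)=O(\omega^2)$ at zero, two integrations by parts give $|\vartheta(x)|\le C/x^2$. Poisson summation, with $u_i=2iD$, gives

$$
\langle w_i,(-\Delta)^pw_{i'}\rangle=P^{1-2p}\sum_{q\in\mathbb Z}\Big[\vartheta\Big(\frac{u_i-u_{i'}+2qL_0}{P}\Big)-\vartheta\Big(\frac{u_i+u_{i'}+2qL_0}{P}\Big)\Big].
$$

As $D/P=M$, summing along rows shows that this matrix equals $P^{1-2p}(\vartheta(0)I_n+O(M^{-2}))$ in operator norm. Define $t_j$ by

$$
\theta_{t_j}R^2P^{1-2p}\vartheta(0)=s_j,\qquad 0\le j\le m .
$$

**Step 6: What is visible at time $t_j$.** Write $\|f\|_q^2=\langle f,(-\Delta)^qf\rangle$. For a unit vector $x\in\mathbb R^n$,

$$
\Big\|R\sum_ix_iw_i\Big\|_q^2\le C_qR^2P^{1-2q},\qquad \|\tilde\psi_\delta\|_q^2\le C_qL_0D^{-2q}. \tag{20}
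$$

For integer $q\ge0$, these bounds follow by differentiation. For other $q\ge0$, they follow by Hölder's inequality.

For the memory coordinates, (19) and (20) give

$$
\big\langle\tilde\psi_\delta,\gamma_{t_j}(-\Delta)\tilde\psi_\delta\big\rangle\le C\Big(\frac{L_0}{R^2P}+\frac{L_0}{D^2}\Big)=O(M^{-2}).
$$

Observing $z+\tilde\psi_\delta$ instead of $z$ therefore changes the joint law by $O(1/M)$ in total variation.

Combine this with Step 3, (16) and (17). The law of $(b,X_{t_j})$ is within $O(1/M)$ of an idealized law with three properties:

- Given $b$, the walk $a$ is uniform.
- The display coordinate has the law (16).
- The observations of the other three coordinates are independent of $b$, $a$ and the display observation.

Under (16), the effective SNR for the mean $f_a$ is $\bar\gamma=\gamma/(1+\gamma/(1+\lambda))$, where $\gamma=\gamma_{t_j}$. It lies in $[\gamma-\gamma^2,\gamma]$. With $\theta=\theta_{t_j}$, (19) gives

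$$
|\bar\gamma-\theta\lambda^p|\le(K+\theta)\lambda^{p+1}+2\theta^2\lambda^{2p}+2K^2\lambda^{2p+2}.
$$

By (20), the right side contributes $O(R^2/P)=O(1/M)$ to the Gram matrix of the pulses $Rw_i$. That matrix is therefore $s_jI_n+O(1/M)$. For large $m$, it lies between $(s_j-\frac1{3m})I_n$ and $(s_j+\frac1{3m})I_n$.

A Gaussian linear observation can simulate any other with a smaller Gram matrix. So the idealized observation lies, in informativeness, between independent observations of the leaves at SNR $s_j-\frac1{3m}$ and at SNR $s_j+\frac1{3m}$. The $m$ trees are independent. By Lemma 3.5, both quantities in (11) are at most $2m^{-4}$ under the idealized law.

Finally we use the continuity of conditional entropy (Winter, 2016, Lemma 2, in the classical case). If two joint laws are within $\epsilon$ in total variation, then the conditional entropies of a variable with at most $2^m$ values differ by $O(\epsilon m+\epsilon\log(1/\epsilon))$. The bound extends to general conditioning variables by finite partitions. With $\epsilon=O(1/M)=O(m^{-7})$, this gives (11). ∎

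### A.7 Proof of Theorem 3.4

Apply Proposition 3.6 with $m=\lfloor L^{1/C}\rfloor$, and write $\pi_b$ for the Galerkin targets. Define a control $\alpha_b$ as follows.

- On $[t_{j-1},t_j)$, use the optimal control for the uniform mixture of the $\pi_{b'}$ with $b'_j=b_j$.
- On $[0,t_0)$ and $[t_m,T)$, use the optimal control for the uniform mixture of all the $\pi_{b'}$.

Every evaluation of $\alpha_b$ depends on at most one bit of $b$.

**The control is accurate.** All these optimal processes share the reference bridges. The relative entropy between two of them on $[0,t]$ therefore equals the relative entropy between their time-$t$ marginals. Girsanov's theorem, averaged over $b$, gives

$$
\frac12\,\mathbb E\int_{t_{j-1}}^{t_j}\|\alpha_b-\alpha_b^\star\|^2\,\mathrm dt=\mathrm{Ent}(b\mid b_j,X_{t_{j-1}})-\mathrm{Ent}(b\mid b_j,X_{t_j}).
$$

By (11), the first entropy is at most $(m-j)\log2+m^{-3}$. The second is at least

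$$
\mathrm{Ent}(b_{>j}\mid b_{\le j},X_{t_j})\ge(m-j)\log2-m^{-3}.
$$

In the same way, the initial interval contributes $I(b;X_{t_0})\le m^{-3}$. The final interval contributes at most $\mathrm{Ent}(b\mid X_{t_m})\le m^{-3}$. Summing over the intervals gives $\mathbb E_b\,\mathcal E(\alpha_b)\le8m^{-2}$.

**The solver fails.** By data processing, $\mathrm{Ent}(b\mid X_T)\le m^{-3}$. The error of maximum a posteriori decoding is at most the conditional entropy. So there is a decoder whose error probabilities $e_b$ under $\pi_b$ satisfy $\mathbb E_b\,e_b\le m^{-3}$.

Apply this decoder to the output of a solver that makes at most $m/2$ evaluations. Let $q_b$ be the probability that it returns $b$. Condition on the solver's randomness and on the bits it has touched. At least $m/2$ bits remain uniform, so $\mathbb E_b\,q_b\le2^{-m/2}$.

For large $m$, some $b$ therefore satisfies

$$
\mathcal E(\alpha_b)+e_b+q_b\le1/m .
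$$

For this $b$, the output law is at total variation distance at least $1-e_b-q_b\ge1-1/m$ from $\pi_b$. Taking $c=1/(2C)$ ensures that $L^c\le m/2$ for large $L$, which proves the theorem. ∎
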